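# A Short Proof of the Coverage Bounds for Transfer Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer conformal prediction (TCP), introduced by Zhang et al. (2026), corrects a weighted quantile of $N$ source residuals using bootstrap copies of $n_0$ target observations. Their main theorem bounds its coverage from below and above. We give a short proof that treats both bounds at once and uses only the uniformity of ranks and the inequalities of Markov and Chebyshev. The TCP interval is a vote among simpler intervals, and in each of these the source quantile cancels.

The argument also shows that the published statement needs a qualification: without a condition on $n_0$, it is false. We prove the published bounds for every $n_0$ when the copies are independent target samples, which is how the original proof treats them. For bootstrap copies we prove them when $n_0\ge\sqrt N$ and, given enough copies, in every case in which they are true.

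**Keywords:** Bootstrap; Conformal prediction; Posterior drift; Transfer learning; Voting.

## 1. Introduction

Conformal prediction turns a regression estimator into a prediction interval whose coverage is guaranteed for exchangeable data (Vovk et al., 2005; Lei et al., 2018). When the target sample is small, it is natural to borrow observations from related sources.

One difficulty is that borrowed observations are not exchangeable with the test point. Barber et al. (2023) bounded the resulting coverage error of a weighted quantile by total variation distances. Another difficulty is to correct a borrowed quantile. Fisch et al. (2021) calibrated an additive correction on exchangeable auxiliary tasks. The TCP method of Zhang et al. (2026) combines a weighted source quantile with an additive correction calibrated on $T$ bootstrap copies of the target sample. Their main result, Theorem 9, states that

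$$
1-\alpha-O(\varepsilon_N)\le \Pr\{Y_{new}\in\widehat C(X_{new})\}\le 1-\alpha+w^0_{N+1}+O(\varepsilon_N), \tag{1}
$$

where

$$
\varepsilon_N=\eta_n+\rho_n+h_0+h+\Lambda+N^{-1/2}.
$$

Here $\eta_n,\rho_n$ measure regression error, $h_0,h$ measure drift, and $w^0_{N+1}$ is the weight of the test point. The term $\Lambda\ge0$ is the distance between the source and target population residual quantiles. We write $O$ for their $O_p$, since the coverage probability is not random.

Theirs is the only proof of (1) that we know. It compares two fitted test residuals (their Lemma 20) and estimates the correction through sample-quantile asymptotics (their Lemma 21). Two separate chains of inequalities then reduce the claim to Theorems 2 and 3 and Lemma 1 of Barber et al. (2023). We solve for the correction explicitly, after which none of these results is needed. Our contributions are as follows.

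- We prove a single two-sided inequality with explicit constants, by a self-contained argument (Theorem 1). It yields (1), even without the terms $\Lambda$ and $w^0_{N+1}$, for independent copies and for bootstrap copies with $n_0\ge\sqrt N$.
- We show that (1) cannot be proved for bootstrap copies and unrestricted $n_0$, as is claimed in Remark 10 of Zhang et al. (2026). Proposition 4 is a counterexample.
- For large $T$, we give a necessary and sufficient condition for (1) (Corollary 2). The cases we leave out are therefore exactly those in which the statement fails.

Two of our tools have close precedents. Markov's inequality is the standard way to analyse a vote among prediction sets (Cherubin, 2019; Solari and Djordjilović, 2022; Gasparin and Ramdas, 2024). There it is applied to miscoverage and inflates $\alpha$ by a constant factor. We apply it to disagreement with an oracle event, so only the error terms are inflated. Replacing fitted residuals by oracle residuals under a bounded density follows Lei et al. (2018, Section 3) and Chernozhukov et al. (2018, Theorem 2).

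Section 2 recalls two elementary facts, Section 3 defines TCP, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Split conformal prediction

Split conformal prediction rests on the following fact. If $V_1,\dots,V_n,V$ are i.i.d. with a continuous distribution function, then by symmetry $\#\{i:V_i<V\}$ is uniform on $\{0,\dots,n\}$.

### 2.2 Weighted conformal prediction

Let $w_1,\dots,w_{N+1}\ge0$ sum to one, with $w_{N+1}\le\alpha$. Weighted conformal prediction places the last weight at $+\infty$ and uses the quantile

$$
\mathrm Q_{1-\alpha}(v;w)=\inf\Big\{r:\sum_{i=1}^N w_i\mathbf 1(v_i\le r)\ge1-\alpha\Big\}.
$$

This quantile is monotone in $v$ and commutes with adding a constant. Hence, if every $v_i$ moves by at most $x$, so does the quantile. The same holds for order statistics. We call this property *stability*.

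## 3. Methodology

This section restates the procedure of Zhang et al. (2026) with a known set of informative sources.

### 3.1 Problem set-up

Fix $\alpha\in(0,1)$. The target data are i.i.d. from a law $Q$ with regression function $\mu$. They are split into $\mathcal I_1$ and $\mathcal I_2$, with $|\mathcal I_1|=n_0$. The observations from the informative sources $P^{(k)}$ are independent and are split into $\mathcal S_1=\{Z_1,\dots,Z_N\}$ and $\mathcal S_2$. The test point $(X_{new},Y_{new})\sim Q$ is independent of everything used to build the interval.

The procedure uses $T$ copies $\mathcal I_1^1,\dots,\mathcal I_1^T$, each of size $n_0$. We treat two kinds together.

- **Bootstrap copies:** all entries are drawn independently, with replacement, from $\mathcal I_1$. This is the published algorithm.
- **Independent copies:** all entries are i.i.d. from $Q$. This is how the published proof treats them (see Remark 5).

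Let $\mathcal B_{-t}$ pool all copies except the $t$th. Counted with multiplicity, it has $m=(T-1)n_0$ entries. We take $m\ge3$.

### 3.2 TCP with known information set

**Transferring step.** Fit $\widetilde\mu_0$ on $\mathcal S_1\cup\mathcal I_1$, and fit $\widetilde\mu_t$ on $\mathcal S_1\cup\mathcal I_1^t$ for $1\le t\le T$. Given fixed weight vectors $w^0,\dots,w^T$ as in Section 2.2, put

$$
\widetilde q_t=\mathrm Q_{1-\alpha}\big((|Y_i-\widetilde\mu_t(X_i)|)_{i\le N};\,w^t\big),\qquad 0\le t\le T,
$$

where $Z_i=(X_i,Y_i)$.

**Debiasing step.** For $1\le t\le T$, correct $\widetilde\mu_t$ on $\mathcal I_1^t$ to obtain $\widehat\mu_t$. Let $M_t(r)$ count the entries of $\mathcal B_{-t}$ with $|Y-\widehat\mu_t(X)|\le r$. The adjusted empirical distribution function, adopted from Bates et al. (2023), is $G(M_t(r))$. Here $G(m)=1$ and

$$
G(k)=\min\Big\{g\Big(\frac{k+1}m\Big),1\Big\}\quad(0\le k<m),\qquad g(x)=x+c\sqrt{\frac{x(1-x)}m},
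$$

with, for a fixed $\delta\in(0,1)$,

$$
c=\frac{-\log\{-\log(1-\delta)\}+2\log\log m+\frac12\log\log\log m-\frac12\log\pi}{\sqrt{2\log\log m}}.
$$

All we need about $c$ is that $c\sim\sqrt{2\log\log m}$. With $j=\lfloor T/20\rfloor+1$, the correction is

$$
\widehat\Lambda=\inf\big\{\lambda:\text{the $j$th smallest of }G(M_t(\widetilde q_t+\lambda)),\ 1\le t\le T,\text{ is at least }1-\alpha\big\}. \tag{2}
$$

We assume $G(0)<1-\alpha$, which holds for large $m$ and makes $\widehat\Lambda$ finite.

**Conformal step.** Let $\widehat\mu_0$ be the debiased fit from $\mathcal S_2$ and $\mathcal I_2$. The TCP interval is

$$
\widehat C(x)=\{y:|y-\widehat\mu_0(x)|\le\widetilde q_0+\widehat\Lambda\}.
$$

## 4. Theoretical properties

### 4.1 Oracle TCP

Let $s(x,y)=|y-\mu(x)|$ be the oracle residual, $F$ its distribution function under $Q$, and $q$ its $1-\alpha$ quantile. Let $\mu_{\mathcal A}$ be the regression function of the pooled informative sources. Supremum norms are taken over the covariate support.

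**Assumption 1 (Transferability).** *Each informative source has the same covariate law as $Q$ and satisfies $d_{\rm TV}(P^{(k)},Q)\le h$. Moreover, $\|\mu_{\mathcal A}-\mu\|_\infty\le h_0$.*

**Assumption 2 (Estimation error).** *For each $0\le t\le T$,*

$$
\Pr(\|\widetilde\mu_t-\mu_{\mathcal A}\|_\infty\ge\eta_{1,n})\le\rho_{1,n},\qquad
\Pr(\|\widehat\mu_t-\mu\|_\infty\ge\eta_{2,n})\le\rho_{2,n}.
$$

**Assumption 3 (Residual density).** *For some constant $L$, the function $F$ has a density that is at most $L$ everywhere and at least $1/L$ on $[q-1/L,\,q+1/L]$.*

All three assumptions come from Zhang et al. (2026). Assumption 1 combines their posterior drift model, their Assumption 2, and their condition (3) in the total variation form used in their proof. Assumption 2 is their Assumptions 3 and 4. Assumption 3 is weaker than the density hypothesis of their Lemma 21, on which their proof of (1) relies. Some such hypothesis is needed, since noiseless data can give coverage one.

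Write $\eta_n=\eta_{1,n}+\eta_{2,n}$, $\rho_n=\rho_{1,n}+\rho_{2,n}$ and $W=\max_t\|w^t\|_2$. Define

$$
(p,d)=\begin{cases}\left(\dfrac{\lceil n_0(1-\alpha)\rceil}{n_0+1},\ \dfrac1{n_0+1}\right)&\text{for bootstrap copies},\\[2ex] (1-\alpha,\ 0)&\text{for independent copies.}\end{cases}
$$

In both cases $|p-(1-\alpha)|\le d$.

**Theorem 1 (Coverage of TCP).** *Under Assumptions 1–3,*

$$
\big|\Pr\{Y_{new}\in\widehat C(X_{new})\}-p\big|\le 40\rho_n+80L(\eta_n+h_0)+240L^2(h+2W)+20\tau. \tag{3}
$$

*The number $\tau$ depends only on $n_0,T,\alpha,\delta$ and the kind of copies. It satisfies $\tau\le d+(6+2|c|)/\sqrt m$, and $\tau\to0$ as $T\to\infty$ for each fixed $n_0$.*

*If $w^0=\dots=w^T$, the terms in $h_0$, $h$ and $W$ can be deleted.*

To pass to (1) we use two further conventions of Zhang et al. (2026). First, their weights satisfy $w_i^t\le w^t_{N+1}$, with the test weight of order $1/N$. This gives $W^2\le\max_tw^t_{N+1}=O(1/N)$. Second, their proof takes $T$ sufficiently large, which we quantify below.

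**Corollary 2 (Lower and upper bounds on coverage).** *Let Assumptions 1–3 hold, and let $N\to\infty$ with $\alpha,\delta,L$ fixed. Suppose that $W=O(N^{-1/2})$ and $m\ge N\log\log m$. Then*

$$
\Pr\{Y_{new}\in\widehat C(X_{new})\}=1-\alpha+O\big(\eta_n+\rho_n+h_0+h+N^{-1/2}+d\big). \tag{4}
$$

*Furthermore:*

*(a) For independent copies, (1) holds for every $n_0$.*

*(b) For bootstrap copies, (1) holds whenever $1/n_0=O(\varepsilon_N)$, and in particular whenever $n_0\ge\sqrt N$.*

*(c) For bootstrap copies with $T$ so large that $\tau\le N^{-1/2}$, (1) holds if and only if*

$$
\frac{\lceil n_0(1-\alpha)\rceil}{n_0+1}=1-\alpha+O(\varepsilon_N).
$$

**Remark 3.** In practice the infimum in (2) is taken over a grid. Restricting $\lambda$ to the multiples of $\gamma$ rounds up each number $r_t-\widetilde q_t$ in the proof of Lemma 7. This adds $\gamma$ to $D_t$ in the proof of Theorem 1, and so adds $40L\gamma$ to (3).

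### 4.2 The role of the target sample size

The next result does not depend on Theorem 1 and holds however many copies are drawn.

**Proposition 4 (Failure for small target samples).** *Let all sources have the target law, under which $X$ is bounded and $Y$ is uniform on $[-1,1]$ and independent of $X$. Let every fitted function equal $\mu=0$, and use equal weights and bootstrap copies. Then, for all $N,T,\delta$ as in Section 3,*

$$
\Pr\{Y_{new}\in\widehat C(X_{new})\}\le \frac{n_0}{n_0+1}.
$$

This model satisfies Assumptions 1–4 of Zhang et al. (2026), and its residual density equals one on $[0,1]$. There is no drift or estimation error, so we may take $\varepsilon_N=O(N^{-1/2})$. For $\alpha=0.1$ and $n_0=8$, the coverage stays at or below $8/9$, whereas the lower bound in (1) tends to $0.9$.

The failure is not confined to this model or to very small samples. If $\alpha=0.1$ and $n_0\equiv5\pmod{10}$, then $p=0.9-0.4/(n_0+1)$. For $n_0=25$, the coverage therefore tends to $23/26$ in every model where the right side of (3) vanishes. In the model of Proposition 4, Corollary 2(c) shows that (1) fails for large $T$ along every such sequence with $n_0=o(\sqrt N)$. The order $\sqrt N$ in part (b) is thus sharp.

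**Remark 5.** The step of the original proof that fails is its display (C.6). It places the empirical quantile of the $m$ resampled residuals within $O_p(m^{-1/2})$ of a population quantile. That is the rate for independent draws from $Q$. Bootstrap draws recover only the quantile of the $n_0$ points from which they are taken.

**Remark 6.** A small change to the algorithm restores (1) whenever $1\le(n_0+1)(1-\alpha)\le n_0$. Replace the level $1-\alpha$ in (2) by $(k-\frac12)/n_0$, for an integer $1\le k\le n_0$. Lemmas 7 and 8 apply at this level and the rest of the proof is unchanged, so (3) holds with $p=k/(n_0+1)$. Now choose $k$ by rounding $(n_0+1)(1-\alpha)$ at random, without bias and independently of the data. Averaging over $k$ gives (1) for sufficiently large $T$. This is the randomization used in smoothed conformal prediction (Vovk et al., 2005).

## 5. Conclusion and Future Work

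Up to the errors in (3), TCP covers the test response exactly when its oracle residual ranks low enough among the target residuals. The sources improve the regression fit, but their quantile cancels. This gives a short proof of the coverage bounds and determines when they hold. The width and conditional coverage theorems of Zhang et al. (2026) also use their display (C.6), so their dependence on $n_0$ should be re-examined.

## Appendix A. Technical Proofs

Since $g$ is concave or convex, with $g(0)=0$ and $g(1)=1$, the set $\{g\ge1-\alpha\}$ is an interval ending at $1$. Hence there is an integer $1\le\ell\le m$ such that

$$
G(k)\ge1-\alpha\iff k\ge\ell. \tag{A.1}
$$

We use the following notation.

- **Test residuals.** $\widehat R=|Y_{new}-\widehat\mu_0(X_{new})|$ and $R=s(X_{new},Y_{new})$.
- **Target quantiles.** $r_t$ and $r_t^*$ are the $\ell$th smallest values over $\mathcal B_{-t}$ of $|Y-\widehat\mu_t(X)|$ and of $s(X,Y)$, respectively.
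- **Source quantile errors.** $\xi_t=|\mathrm Q_{1-\alpha}((s(Z_i))_{i\le N};w^t)-q|$.
- **Oracle rank.** $U=n_0^{-1}\#\{Z\in\mathcal I_1:s(Z)<R\}$ for bootstrap copies, and $U=F(R)$ for independent copies.

The proof passes successively through the events

$$
A=\{\widehat R\le\widetilde q_0+\widehat\Lambda\},\qquad A_t=\{\widehat R\le r_t+\widetilde q_0-\widetilde q_t\},
$$

$$
A_t^*=\{R\le r_t^*\},\qquad A^*=\{U<1-\alpha\}.
$$

The first is the coverage event. We write $\triangle$ for symmetric difference.

### A.1 Some lemmas

**Lemma 7 (Vote).** $\displaystyle \Pr(A\triangle A^*)\le\frac{20}T\sum_{t=1}^T\Pr(A_t\triangle A^*)$.

**Lemma 8 (Rank).** *We have $\Pr(A^*)=p$, and $\tau:=\Pr(A_t^*\triangle A^*)$ has the properties stated in Theorem 1.*

The last lemma is needed only when the weights vary with $t$.

**Lemma 9 (Source quantile).** *Under Assumptions 1 and 3, $\mathbb E\min(1,2L\xi_t)\le6L^2(h+2W)$ for $0\le t\le T$.*

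### A.2 Proofs of lemmas

**Proof of Lemma 7.** By (A.1), $G(M_t(\widetilde q_t+\lambda))\ge1-\alpha$ exactly when $\lambda\ge r_t-\widetilde q_t$. Definition (2) allows this to fail for at most $j-1$ indices, so

$$
\widehat\Lambda=\text{the $j$th largest of }r_1-\widetilde q_1,\dots,r_T-\widetilde q_T. \tag{A.2}
$$

Thus $A$ occurs exactly when more than $T/20$ of the $A_t$ occur. Whether or not $A$ occurs, at least $T/20$ of the indicators $\mathbf 1_{A_t}$ therefore equal $\mathbf 1_A$. Consequently

$$
|\mathbf 1_A-\mathbf 1_{A^*}|\le\frac{20}T\sum_{t=1}^T|\mathbf 1_{A_t}-\mathbf 1_{A^*}|.
$$

Take expectations. ∎

**Proof of Lemma 8.** For bootstrap copies, $U$ is uniform on $\{0,1/n_0,\dots,1\}$ by Section 2.1. For independent copies it is uniform on $[0,1]$. In both cases $\Pr(A^*)=p$, and $U$ falls in any interval of length $x$ with probability at most $x+d$.

Let $K$ count the entries $Z$ of $\mathcal B_{-t}$ with $s(Z)<R$. Given $U$, it is $\mathrm{Binomial}(m,U)$. By (A.1),

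$$
A_t^*=\{K<\ell\}=\{G(K)<1-\alpha\},
$$

so $\tau$ depends only on the stated quantities. Since $|G(K)-K/m|\le1/m+|c|/(2\sqrt m)$ and $\operatorname{Var}(K/m\mid U)\le1/(4m)$,

$$
\mathbb E\big[\{G(K)-U\}^2\mid U\big]\le b^2,\qquad b=\frac{3+|c|}{2\sqrt m}.
$$

On $A_t^*\triangle A^*$, the level $1-\alpha$ lies between $U$ and $G(K)$. Chebyshev's inequality, applied given $U$, yields

$$
\tau\le\mathbb E\min\Big\{1,\frac{b^2}{(U-1+\alpha)^2}\Big\}
=\int_0^1\Pr\Big(|U-1+\alpha|<\frac b{\sqrt v}\Big)\,\mathrm dv\le4b+d.
$$

Finally, let $T\to\infty$ with $n_0$ fixed. Then $b\to0$, so the contribution to $\tau$ from $\{U\ne1-\alpha\}$ vanishes by dominated convergence. If $U$ has an atom at $1-\alpha$, disagreement on that atom means $G(K)<U$. Its conditional probability also vanishes, because $K<m$ with probability tending to one, and then

$$
\sqrt m\,\big\{g\big((K+1)/m\big)-U\big\}=O_p(1)+c\big\{\sqrt{\alpha(1-\alpha)}+o_p(1)\big\},
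$$

where $c\to\infty$. ∎

**Proof of Lemma 9.** Put $H(r)=\sum_{i\le N}w_i^t\mathbf 1\{s(Z_i)\le r\}$ and $\sigma=h+2W$. The mean of $H(r)$ is within $h+w^t_{N+1}\le h+W$ of $F(r)$, and its variance is at most $W^2/4$. Hence $\mathbb E\{H(r)-F(r)\}^2\le\sigma^2$.

Let $0<x\le1/L$. If $\xi_t>x$, then $H(q+x)<1-\alpha$ or $H(q-x)\ge1-\alpha$. By Assumption 3, $|H-F|\ge x/L$ at one of these two points. Chebyshev's inequality gives $\Pr(\xi_t>x)\le2L^2\sigma^2/x^2$, and so

$$
\mathbb E\min(1,2L\xi_t)=2L\int_0^{1/(2L)}\Pr(\xi_t>x)\,\mathrm dx
\le2L\int_0^\infty\min\Big(1,\frac{2L^2\sigma^2}{x^2}\Big)\mathrm dx=4\sqrt2\,L^2\sigma\le 6L^2\sigma.\qquad∎
$$

### A.3 Proofs of theorems

**Proof of Theorem 1.** Fix $t\ge1$. Outside an event of probability at most $2\rho_n$, the four fits $\widetilde\mu_0,\widetilde\mu_t,\widehat\mu_0,\widehat\mu_t$ meet the error bounds of Assumption 2. Stability then gives

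$$
|\widehat R-R|\le\eta_{2,n},\qquad|r_t-r_t^*|\le\eta_{2,n},\qquad
|\widetilde q_0-\widetilde q_t|\le2(\eta_{1,n}+h_0)+\xi_0+\xi_t.
$$

Under these inequalities, $A_t$ and $A_t^*$ can disagree only if

$$
|R-r_t^*|\le D_t:=2(\eta_n+h_0)+\xi_0+\xi_t.
$$

The variable $R$ is independent of $(r_t^*,D_t)$ and has density at most $L$. By Lemma 9,

$$
\Pr(A_t\triangle A_t^*)\le2\rho_n+\mathbb E\min(1,2LD_t)\le2\rho_n+4L(\eta_n+h_0)+12L^2(h+2W).
$$

Lemmas 7 and 8 now give

$$
|\Pr(A)-p|\le\Pr(A\triangle A^*)\le\frac{20}T\sum_{t=1}^T\big\{\Pr(A_t\triangle A_t^*)+\tau\big\},
$$

which proves (3). If the weights do not vary with $t$, stability gives $|\widetilde q_0-\widetilde q_t|\le\|\widetilde\mu_0-\widetilde\mu_t\|_\infty\le2\eta_{1,n}$ directly, and we may take $D_t=2\eta_n$. ∎

**Proof of Corollary 2.** The condition on $m$ gives $\tau\le d+O(N^{-1/2})$. Together with $|p-(1-\alpha)|\le d$, this turns (3) into (4), and parts (a) and (b) follow.

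In part (c), (3) says that the coverage is $p+O(\varepsilon_N)$. Since $w^0_{N+1}\le W=O(\varepsilon_N)$, statement (1) says that it is $1-\alpha+O(\varepsilon_N)$. Hence (1) holds exactly when $p=1-\alpha+O(\varepsilon_N)$. ∎

**Proof of Proposition 4.** All the $\widetilde q_t$ are equal. By (A.2), the half-width $\widetilde q_0+\widehat\Lambda$ is one of the $r_t$, and hence one of the $n_0$ values $|Y|$ in $\mathcal I_1$. The interval therefore misses whenever $|Y_{new}|$ exceeds all of these values. By Section 2.1, this has probability $1/(n_0+1)$. ∎
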